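# Bounds on the tradeoff between delays and nodes in recurrent neural network implementations of finite state machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network of hard-limiting nodes needs at least $d=\lceil\log m\rceil$ unit time delays to implement a minimal $m$-state machine. Horne and Hush asked whether a sparser state encoding, which uses more delays, can save nodes. We study this question machine by machine, rather than for the worst case over all machines.

When the weights are unrestricted, we show unconditionally that for every fixed $\ell\ge1$ some machines need only $O(d)$ nodes with $d+\ell$ delays, but $\Omega(d^{3/2}/\log d)$ nodes with one delay fewer. The saving from that delay can be superpolynomial if and only if $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.

Assuming that linear space requires nondeterministic circuits of exponential size, we then determine all possible tradeoffs between delays and nodes, up to a fixed polynomial in the number of nodes. Every tradeoff that meets three elementary conditions occurs. Under this assumption, one extra delay can lower the node complexity from $m^{\Omega(1)}$ to $O(\log m)$, even with one code word per state, fan-in two, and weights in $\{-1,1\}$.

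## Keywords

Automata theory, circuit complexity, finite state machines, pseudorandomness, recurrent neural networks, state assignment.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $m$ | number of states of a minimal machine $\mathcal M$ |
| $d$ | $\lceil\log m\rceil$, with logarithms to base 2 |
| $k$, $r$ | numbers of nodes and of unit time delays |
| $K_r(\mathcal M)$ | fewest nodes in an implementation with at most $r$ delays |
| $K(\mathcal M)$ | fewest nodes with any number of delays |
| $K^*_r(\mathcal M)$ | as $K_r$, for simple networks with a one-to-one encoding |
| $N_g(n)$ | nondeterministic circuit size of a language $g$ at length $n$ |

## 1 Introduction

To build a finite state machine (FSM) as a recurrent neural network, one must first decide how its states are represented. The construction in (Minsky, 1967) spends a constant number of nodes on each state. At the other extreme, the state can be packed into $d=\lceil\log m\rceil$ feedback variables. The subject of this paper is how that choice affects the number of nodes.

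Following (Alon et al., 1991), Horne and Hush (1996) found the worst case node complexity for networks with exactly $d$ delays. It is $\Theta(\sqrt m)$ in general, $\Theta(\sqrt{m\log m})$ for weights in $\{-1,1\}$, and $\Theta(m)$ for fan-in two. They asked whether a sparser encoding could be more efficient, and guessed that it could not. For polynomially bounded weights, the worst case bounds in (Indyk, 1995) support this guess.

A designer, however, is given a particular machine, which may have a network far smaller than the worst case. For individual machines, it has long been known that merging equivalent states can destroy useful structure (Hartmanis and Stearns, 1962). The closest result to ours is due to Valdats (2014). He showed that state minimization can increase circuit size superpolynomially unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. His lower bound concerns encodings with one code word per state. It says nothing about a network that uses spare delays to give a state several code words, and it does not compare different code lengths for the minimal machine.

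Our lower bounds hold for every encoding of a given length. There are four results.

1. For almost all machines that emit a sequence of period $m$, the node complexity with $r$ delays is $\Theta(\sqrt{m/r})$ throughout $d\le r\le m^{1/3}$ (Section 3). The weights are unrestricted and no assumption is needed.

2. For each fixed $\ell\ge 1$, the $\ell$-th spare delay alone can lower the node complexity from $\Omega(d^{3/2}/\log d)$ to $O(d)$, the least order possible (Section 4). Again the weights are unrestricted and no assumption is needed.

3. The saving from that delay is polynomially bounded for all machines if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Section 5). Any proof of a superpolynomial saving must therefore assume, or establish, a new circuit lower bound.

4. Suppose that linear space requires nondeterministic circuits of exponential size. Then, up to a fixed polynomial, the node complexity as a function of $r$ obeys only three elementary constraints (Section 6). In particular it can fall from $m^{\varepsilon}$ to $O(r)$ at any prescribed $r$ with $d<r\le m^{\varepsilon}$. The small networks give each state one code word and satisfy both restrictions of Horne and Hush at once.

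Thus a shortest encoding is not in general an efficient one. Under the assumption of the fourth result, even a polynomially near-optimal network may need far more than $\log m$ delays. We make no new claim about the maximum node complexity over all $m$-state machines.

## 2 Background

### 2.1 Finite State Machines

All machines are Mealy machines with binary input and output and a fixed initial state. Two states are *equivalent* if they give the same outputs on every input word. A machine is *minimal* if all of its states are reachable and no two are equivalent. The symbols $m$ and $d$ always refer to the minimal machine.

### 2.2 Recurrent Neural Networks

We use the lower triangular model of (Horne and Hush, 1996). A *node* outputs one when a biased, real-weighted sum of its inputs is nonnegative, and zero otherwise.

**Definition 1** A *network* has $k$ ordered nodes and $r$ unit time delays. A node may read the input bit, the delays, and all earlier nodes. Each delay is driven by its own node, so $r\le k$, and one node supplies the output. The network *implements* $\mathcal M$ if, from a fixed initial delay vector, it gives the same outputs as $\mathcal M$ on every input word. □

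If two input words lead to the same delay vector, they lead to the same state of the minimal machine. Hence $k\ge r\ge d$. The converse need not hold. If it does, the encoding is *one-to-one*.

A network is *simple* if each node has fan-in at most two and has its bias and nonzero weights in $\{-1,1\}$. We write $K_r(\mathcal M)$ for the fewest nodes in an implementation with at most $r$ delays, and $K(\mathcal M)=\min_rK_r(\mathcal M)$. Allowing only simple networks with one-to-one encodings gives $K_r^*(\mathcal M)\ge K_r(\mathcal M)$.

Given a network and a starting delay vector, its *record of depth $t$* lists the delay vector reached on each input word of length at most $t$. Part (a) below is the count used by Horne and Hush.

**Lemma 1** Let $k,r,t\ge1$. Networks with at most $k$ nodes have

(a) $2^{O(k^2r)}$ different input/output behaviors, if they have at most $r$ delays;

(b) $2^{O(k^2t^2)}$ different records of depth $t$, with any number of delays. □

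**Proof:** There are $2^{O(k^2)}$ ways to choose the output node, the nodes driving the delays, and the starting vector. A node has at most $2k$ inputs, so it realizes at most $2\nu^{2k}$ functions on $\nu$ given input vectors (Cover, 1965).

For (a), fix the functions of the nodes in order. The earlier choices determine the at most $2^{r+1}$ vectors that the next node can see.

For (b), fix the values of the nodes on all input words, one time step after another and in node order within a step. There are at most $kt$ such choices. Each concerns at most $2^t$ vectors, which are determined by the earlier choices. Q.E.D.

### 2.3 Boolean Circuits

A *circuit* is a Boolean circuit of fan-in two. The node with sum $1-x-y$ computes NAND, and the node with sum $1+x$ is constant. A circuit therefore becomes a simple feedforward network at the cost of a constant factor.

Conversely, the weights of a node with $2k$ inputs can be taken to be integers of $O(k\log k)$ bits (Muroga, 1971). So one step of any $k$-node network is computed by a circuit of size $O(k^4)$.

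A configuration of a fixed one-tape Turing machine using space $S$ can be stored in $O(S)$ bits and updated by a circuit of size $O(S)$.

A *nondeterministic circuit* has additional guessed inputs, and it accepts when some guess makes its output one. Languages with circuits of polynomial size form $\mathrm{P/poly}$, and those with nondeterministic circuits of polynomial size form $\mathrm{NP/poly}$. The inclusion $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$ would collapse the polynomial hierarchy (Yap, 1983). Section 6 also uses an exponential form of its negation.

**Assumption H** There are a language $g$ decidable in linear space and a constant $\theta>0$ such that $N_g(n)\ge2^{\theta n}$ for all large $n$. □

This is the linear space version of the assumption used in (Miltersen and Vinodchandran, 2005) to derandomize Arthur–Merlin games.

## 3 Autonomous machines

For $y=y_0\cdots y_{m-1}\in\{0,1\}^m$, let $\mathcal M_y$ ignore its input and emit $y$ repeatedly. Its states are the positions $0,\dots,m-1$. It is minimal unless $y$ is a power of a shorter word.

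### 3.1 Upper Bound

We need two lemmas about feedforward networks.

**Lemma 2 (Lupanov, 1973)** Every Boolean function of $n$ variables is computed by a feedforward network with $O(\sqrt{2^n/n})$ nodes. □

**Lemma 3** For any integers $Y_0,\dots,Y_{N-1}$, a feedforward network with $O(\sqrt N)$ nodes decides whether $Y_i\ge\pi$, given $i$ and $\pi$ in binary. □

**Proof:** Split the bits of $i$ into halves, called the row and the column. For each column $c$, one node $e_c$ tests whether the column is $c$. For each row $\rho$, one node tests whether $\sum_cY_{(\rho,c)}e_c-\pi\ge0$. A second node passes that result only if the row is $\rho$. A final node takes the OR. Q.E.D.

Repeated comparisons recover the stored numbers bit by bit. Reading data out of long weights is a familiar device in VC dimension bounds; see (Koiran and Sontag, 1998) and (Doron-Arad et al., 2026). Here the spare delays hold the progress of the search.

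**Theorem 1** If $\mathcal M_y$ is minimal and $d\le r\le m^{1/3}$, then $K_r(\mathcal M_y)=O(\sqrt{m/r})$. The bound is attained by a one-to-one encoding. □

**Proof:** Note that $r\le\sqrt{m/r}$. Keep the position $t$ in a $d$-bit counter, which takes $O(d)$ nodes. If $r<2d$, compute $y_t$ by Lemma 2.

Otherwise let $b$ be the largest power of two not exceeding $r/2$. Pad $y$ with zeros and cut it into $b$-bit integers $Y_0,Y_1,\dots$, most significant bit first. In $b$ further delays keep a word $\pi$. It consists of the symbols of the current block already emitted, then a one, then zeros.

Now $y_t=1$ exactly when $Y_{\lfloor t/b\rfloor}\ge\pi$. Lemma 3 decides this with $O(\sqrt{m/r})$ nodes, and $O(b)$ more nodes update $\pi$. Since $\pi$ is determined by $t$, the encoding is one-to-one. Q.E.D.

### 3.2 Lower Bound

**Theorem 2** For all but a fraction $o(1)$ of the words $y\in\{0,1\}^m$, the machine $\mathcal M_y$ is minimal and $K_r(\mathcal M_y)=\Omega(\sqrt{m/r}+m^{1/3})$ for every $r\ge d$. □

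**Proof:** At most $m2^{m/2}$ words are powers of shorter words. Let $C\ge1$ be the constant in Lemma 1(a). For each $r\le m$, at most $2^{m/2}$ words have $K_r(\mathcal M_y)\le\sqrt{m/(2Cr)}$, and for $r>m$ none do.

Discard all of these words. The rest satisfy $rK_r^2>m/(2C)$ for every $r$. Taking $r=K(\mathcal M_y)$ gives $K^3>m/(2C)$. Q.E.D.

## 4 The value of a single delay

The tradeoff in Section 3 is gradual. We now construct machines for which it is abrupt. Such a machine receives two words, only one of which will ever matter. Finding out which one takes time. A network with enough delays can keep both words meanwhile, whereas a network with one delay fewer must often discard information at once.

### 4.1 Upper Bound

An *evaluator* for $g:\{0,1\}^n\to\{0,1\}$ is a network that ignores its input bit and behaves as follows. Started with $x$ in its first $n$ delays and zeros in the others, it eventually sets a designated delay to one. When it first does so, another designated delay holds $g(x)$.

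**Lemma 4** Every $g:\{0,1\}^n\to\{0,1\}$ has an evaluator with $O(2^{n/3})$ nodes. □

**Proof:** Cut the truth table into blocks of $b=2^{\lceil n/3\rceil}$ bits. Recover the block containing $g(x)$ by $b$ steps of binary search, using Lemma 3, a $b$-bit register, and a one-hot pointer. Then select the required bit. This takes $O(\sqrt{2^n/b}+b+n)$ nodes. Q.E.D.

Let $g$ have an evaluator with $\kappa\ge n$ nodes. Given $\ell\ge1$ and $d\ge\kappa+6\ell+16$, put
$$R=d+\ell-4,\qquad L=2\ell+4 .$$
Then $R-2L\ge\max(n,L)$ and $\kappa+2L\le d-4\le R$. Let $\mathcal M(g,d,\ell)$ be the minimal machine with the following behavior. The output is zero unless stated otherwise.

1. *Wait.* Ignore the first $2^{d-1}$ input bits.
2. *Load.* Read an $R$-bit word $zxb_0b_1$, where $|x|=n$ and $|b_0|=|b_1|=L$.
3. *Hold.* Pass through nine configurations $(zxb_0b_1,i)$, $i=1,\dots,9$. On leaving the ninth, output one. If the input at that step is one, dump $zx$. If it is zero, evaluate.
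4. *Evaluate.* Forget $z$, keep $b_0b_1$, and run the evaluator on $x$. When it finishes, dump $b_{g(x)}$.
5. *Dump.* Output the given word, one bit per step, and then zeros forever.

Configurations at different times in the first three phases are inequivalent, because they take different numbers of steps to emit a one. The running time of the evaluator depends only on $x$. It follows that

$$\text{two hold configurations are equivalent}\iff\text{they agree in } i,\ z,\ x \text{ and } b_{g(x)}. \tag{1}$$

**Theorem 3** The machine $\mathcal M=\mathcal M(g,d,\ell)$ has $\lceil\log m\rceil=d$ and $K_{d+\ell}(\mathcal M)=O(d)$. □

**Proof:** The first three phases give $m>2^{d-1}$.

For the other direction, the load configurations up to the end of $x$ number at most $2^{R-L}$. At each of the $2L+8$ later times in the load and hold phases, the state is determined by $z$, $x$, and the part of $b_{g(x)}$ read so far. These two phases therefore contribute at most
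$$(2L+9)2^{R-L}=(4\ell+17)2^{d-\ell-8}\le2^{d-4}$$
states. The evaluate phase contributes at most $2^{\kappa+2L}\le2^{d-4}$ states, and the dump phase at most $2^{R-2L}\le2^{d-4}$. So $m<2^d$.

Divide $d+\ell=R+4$ delays into a four-bit tag and an $R$-bit register, and allot the sixteen tags as follows.

- Four tags serve the wait phase. This leaves $R+2\ge d-1$ bits for its counter.
- One tag serves the load phase. The register holds the bits read so far, preceded by a one and padded on the left with zeros.
- Nine tags serve the hold phase.
- One tag each serves the evaluate and dump phases.

Apart from the evaluator, the network only counts, shifts, tests against constants, and selects. It has $\kappa+O(R)=O(d)$ nodes. Q.E.D.

### 4.2 Lower Bound

Fix a network, a delay vector $\xi$, and $i\in\{1,\dots,9\}$. A *collision at $x$* consists of two different pairs $(b_0,b_1)$ for which the input $xb_0b_10^{i-1}$ leads from $\xi$ to the same delay vector.

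**Lemma 5** Suppose a network with at most $d+\ell-1$ delays implements $\mathcal M(g,d,\ell)$. Then $\xi$ and $i$ can be chosen so that at least $2^n/9$ values of $x$ have a collision. In every collision at $x$, the two pairs agree in $b_{g(x)}$ and differ in $b_{1-g(x)}$. □

**Proof:** Supply zeros during the wait and hold phases. Call a triple $(z,x,i)$ *injective* if its $4^L$ pairs $(b_0,b_1)$ lead to distinct delay vectors.

By (1), different triples lead to disjoint sets of vectors. There are $9\cdot2^R/4^L$ triples, but at most $8\cdot2^R$ vectors. So at least one ninth of the triples are not injective.

By averaging, the same holds for some fixed $z$ and $i$. Let $\xi$ be the vector reached after loading this $z$. The last assertion follows from (1). Q.E.D.

A collision thus reveals $g(x)$ within a few steps. In so short a time, a network cannot make use of many bits of its weights.

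**Theorem 4** For all large $d$ and all $1\le\ell\le\sqrt d$, there is a minimal machine $\mathcal M$ with $\lceil\log m\rceil=d$ such that
$$K_{d+\ell}(\mathcal M)=O(d),\qquad K_{d+\ell-1}(\mathcal M)=\Omega\!\left(\frac{d^{3/2}}{\ell+\log d}\right).$$
The constants are absolute. □

**Proof:** By Lemma 4, we can choose $n$ with $2^n=\Theta(d^3)$ so that every $g:\{0,1\}^n\to\{0,1\}$ has an evaluator with at most $d-6\ell-16$ nodes. Theorem 3 gives the first bound for every $g$.

Let $k$ be the maximum over $g$ of $K_{d+\ell-1}(\mathcal M(g,d,\ell))$, and put $t=n+2L+8$. By Lemma 5, for each $g$ there are a record of depth $t$ and a value of $i$ that specify at least $2^n/9$ inputs, together with the values of $g$ on them. Each such choice serves at most $2^{(8/9)2^n}$ functions. Lemma 1(b) now gives
$$2^{2^n}\le9\cdot2^{O(k^2t^2)}\cdot2^{(8/9)2^n}.$$
Hence $k=\Omega(2^{n/2}/t)$, where $t=O(\ell+\log d)$. Q.E.D.

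## 5 Superpolynomial savings

We next determine when the exponent $3/2$ in Theorem 4 can be replaced by an arbitrarily large one.

### 5.1 Upper Bound

**Theorem 5** If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, there is a polynomial $p$ such that $K_d^*(\mathcal M)\le p(K(\mathcal M))$ for every minimal machine $\mathcal M$. □

**Proof:** Describe a $k$-node implementation by its initial vector and a circuit of size $O(k^4)$ for one step. Reachability of a delay vector and inequivalence of two vectors can be decided by guessing an input word one bit at a time. Both are therefore decidable in polynomial space (Savitch, 1970).

Number the equivalence classes of reachable vectors $0,\dots,m-1$, in the order of their least reachable members. By enumeration, polynomial space suffices to pass from a number to a representative, and from a reachable vector to its number.

So each bit of the next number, and the output bit, is computable in polynomial space from the description, the present number, and the input bit. By hypothesis this function has circuits of polynomial size. Fixing the description gives a simple network that stores the number in $d$ delays. Q.E.D.

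### 5.2 Lower Bound

We use a standard reduction from the worst case to the average case.

**Lemma 6 (Sudan et al., 2001; see also Trevisan and Vadhan, 2007)** Suppose every language in $\mathrm{PSPACE}$ has circuits of polynomial size that agree with it on at least $5/9$ of the inputs of each length. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. □

The use of state equivalence to decide a $\mathrm{PSPACE}$ language comes from (Valdats, 2014). Lemma 5 makes it available for encodings that are not one-to-one.

**Theorem 6** Fix $\ell\ge1$. The following are equivalent, where (ii) and (iii) range over all minimal machines.

(i) $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

(ii) $K_d^*(\mathcal M)$ is bounded by a polynomial in $K(\mathcal M)$.

(iii) $K_{d+\ell-1}(\mathcal M)$ is bounded by a polynomial in $K_{d+\ell}(\mathcal M)$. □

**Proof:** Theorem 5 shows that (i) implies (ii). Since $K_{d+\ell-1}\le K_d^*$ and $K\le K_{d+\ell}$, (ii) implies (iii).

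Assume (iii), and let $g$ be a language in $\mathrm{PSPACE}$ restricted to length $n$. Simulating its Turing machine gives an evaluator with $\kappa=n^{O(1)}$ nodes. Take $d=\kappa+6\ell+16$. By Theorem 3 and (iii), $\mathcal M(g,d,\ell)$ has an implementation with at most $d+\ell-1$ delays and $n^{O(1)}$ nodes.

Take $\xi$ and $i$ from Lemma 5. Given $x$, a circuit of polynomial size runs this network from $\xi$ for all $4^L=O(1)$ pairs and looks for a collision. If it finds one, it outputs the index of the block on which the two pairs agree. Otherwise it outputs a constant, chosen as the majority value of $g$ on inputs without a collision.

This circuit is correct on at least $5/9$ of the inputs, and Lemma 6 gives (i). Q.E.D.

## 6 Arbitrary tradeoffs

The small networks of Section 4 give a state many code words, and they have few spare delays. The next construction has neither limitation. Its machines slowly compute long pseudorandom words and then answer questions about them promptly. Few such words occur, so there are few states, but a small network cannot exploit this to save even one bit.

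**Definition 2** An integer-valued function $f$ on $\{d,d+1,\dots\}$ is *admissible* if

(a) $f$ is nonincreasing;

(b) $d\le f(r)\le2^d$ for all $r$;

(c) $f(r)=f_\infty$ for all $r\ge f_\infty$, where $f_\infty=\min f$. □

For large $d$, the function $r\mapsto K_r(\mathcal M)$ is admissible for every minimal machine. The upper bound in (b) follows from the $O(\sqrt m)$ construction of Horne and Hush. Condition (c) holds because a network has no more delays than nodes.

### 6.1 Upper Bound

A *generator* of width $W$ with $v$ work bits is a finite sequence of distinct configurations $(\gamma,u)\in\{0,1\}^v\times\{0,1\}^W$, some of which are marked. It comes with a circuit of size $O(v+W)$ that maps each configuration to the next and reports whether it is marked or last. The generator *lists* the words $u$ of its marked configurations. We also read these words as binary integers.

Two examples are needed. A counter lists all of $\{0,1\}^W$ with no work bits. A fixed halting Turing machine that prints $W$-bit words using space $S$ gives a generator with $v=O(S)$ and at most $2^v$ configurations. Printed bits are shifted into $u$, and a configuration is marked when a word is complete.

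Let $d\ge40$, and put $v=\lfloor d/5\rfloor$ and $w=2v+4$, so that $2w\le d$. Let $J$ be a nonempty set of integers strictly between $d$ and $2^v$, with largest element $r^*$. Call the elements of $\{d\}\cup J$ *levels*.

For $j\in J$, let $G_j$ be a generator of width $j-w$ with at most $v$ work bits and $T_j\le2^v$ configurations. Let $G_d$ be the counter of width $d-w$. For every $j\ge d$ put
$$U_j=\tfrac34\,2^{j-w}.$$

The machine $\mathcal M$ has two kinds of states.

*Cycle states.* Arrange the configurations of all the generators in one cycle, in increasing order of level, and start at the first. A state of level $j$ is an *exit* if it is marked and its word satisfies $u<U_j$. On input one, an exit goes to the query state $(u,0^w)$. In all other cases the machine advances along the cycle. The last state of the cycle outputs one, and the others output zero.

*Query states.* These are the pairs $(u,z)$, where $u$ is an integer occurring at an exit and $z=z_1\cdots z_w\in\{0,1\}^w$. On input $b$ the next state is $(u,z_2\cdots z_wb)$. If $b=0$, the output is $z_1$. If $b=1$, the output is the coefficient of $2^z$ in the binary expansion of $u$, with $z$ read as an integer.

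From a query state, the input $0^w$ reveals $z$. The $w$-bit representation of $i$, followed by a one, reveals bit $i$ of $u$. As $r^*<2^w$, every bit of $u$ can be read in this way.

**Theorem 7** The machine $\mathcal M$ is minimal and has $\lceil\log m\rceil=d$. For all $r\ge d$,
$$K_r^*(\mathcal M)=O\big(r^*(|J|+E_r)\big),\qquad\text{where } E_r=\sum_{j\in J,\ j>r}T_j .$$
□

**Proof:** Every state is reachable, and the query states have just been distinguished. On the input $000\cdots$, a query state eventually outputs only zeros. A cycle state outputs a one in every turn of the cycle, and the time of the first one identifies the state. So $\mathcal M$ is minimal.

For the upper bound we may assume $r\le r^*$. Note that $E_r<2^{2v}$. Assign $r$-bit codes as follows, padding with zeros.

| State | Code |
|---|---|
| $(u,z)$ with $u<U_r$ | $u$ in $r-w$ bits, then $z$ |
| cycle state $(\gamma,u)$ of level $j\le r$ | $1100$, then $j$ and $\gamma$ in $v$ bits each, then $u$ in $r-w$ bits |
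| cycle state of level $j>r$ | $1101$, then a serial number in $2v$ bits |
| $(u,z)$ with $u\ge U_r$ | $1110$, then a serial number for $u$ in $2v$ bits, then $z$ |

Codes in the first row never begin with $11$. An integer in the last row must come from a level above $r$, so there are at most $E_r$ of them. All codes fit because $4+2v=w$ and $2w\le r$. The assignment is therefore one-to-one.

Taking $r=d$ shows that $m\le2^d$. Level $d$ alone gives $U_d2^w>2^{d-1}$ query states, so $\lceil\log m\rceil=d$.

It remains to count gates. The first row needs a shift and a multiplexer, which take $O(r)$ gates.

The second row takes $O(r)$ gates per level. They recognize the level, apply the generator's circuit, and load a constant code after its last configuration. An exit at such a level has $u<U_j\le U_r$, so the code of its successor is obtained by copying $u$.

The last two rows use tables with at most $E_r$ entries, at $O(r^*)$ gates per entry. In the third row the table gives the output and the next codes. In the fourth it gives $u$, which is passed to a multiplexer while $z$ is shifted. Q.E.D.

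### 6.2 Lower Bound

Call $H\subseteq\{0,1\}^W$ *$s$-hitting* if every nondeterministic circuit of size at most $s$ that accepts all of $H$ accepts more than three quarters of $\{0,1\}^W$. The idea that pseudorandom sets resist efficient compression appears in (Goldberg and Sipser, 1991). Our machines are arranged so that the resulting bound is exact to the last delay. The register $z$ is what permits this, since it fills the delays that served as work space.

**Theorem 8** Let $d$ be large, $j\in J$, and $F\ge j-1$. If $G_j$ lists an $F^7$-hitting set, then $K_{j-1}(\mathcal M)>F$. □

**Proof:** Suppose a network with at most $j-1$ delays and at most $F$ nodes implements $\mathcal M$. Put $W=j-w$. Starting from any delay vector $\xi$, run the experiments that read $z$ and the lowest $W$ bits of $u$. This defines a map
$$D(\xi)\in\{0,1\}^W\times\{0,1\}^w$$
with a circuit of size $O(j^2F^4)$. Its range contains $(u,z)$ for every $z$ and every $u<U_j$ listed by $G_j$.

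The range has at most $2^{j-1}$ elements. So some $z^*$ is paired in it with at most $2^{j-1-w}=2^W/2$ words $u$.

Consider the nondeterministic circuit that accepts $u\in\{0,1\}^W$ if $u\ge U_j$, or if $D(\xi)=(u,z^*)$ for a guessed $\xi$. It accepts every word listed by $G_j$, and at most a fraction $\frac14+\frac12$ of all words. Its size is $O(F^6)$, which is at most $F^7$ because $F\ge d$ is large. This contradicts the hitting property. Q.E.D.

The required sets come from known methods of derandomization. We need a bound on the space they use, so the following lemma is proved in Appendix A.

**Lemma 7** For each language $g$ in linear space there are a constant $a\ge1$ and a Turing machine with the following property. Given integers $2\le n\le s\le2^n$ and $1\le W\le s$, the machine uses space $O(n^2/\log s)$ and prints a set of $W$-bit words. If $N_g(n)>s^a$, this set is $s$-hitting. □

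**Theorem 9** Under Assumption H there is a constant $c$ such that the following holds for all large $d$. For every admissible $f$ there is a minimal machine $\mathcal M$ with $\lceil\log m\rceil=d$ and
$$f(r)^{1/c}\le K_r(\mathcal M)\le K_r^*(\mathcal M)\le f(r)^c\qquad\text{for all } r\ge d .$$
□

**Proof:** We may take $\theta\le1$. Given an integer $F\ge d$, apply Lemma 7 with $s=F^7$ and $n=\lceil(a/\theta)\log s\rceil+1$. For each width $W\le F$, this gives a generator that lists an $F^7$-hitting set. It has at most $c_1\log F$ work bits and $F^{c_1}$ configurations, where $c_1\ge1$ is a constant. Put $\varepsilon=1/(10c_1)$.

Replace $f$ by $\min(f,\lfloor2^{\varepsilon d}\rfloor)$. The new function is admissible and lies between $f^{\varepsilon/2}$ and $f$, so it suffices to treat this case.

Let $J=\{d+1,\dots,f_\infty+1\}$. For $j\in J$, let $G_j$ be the generator above with width $j-w$ and $F=f(j-1)\ge j-1$. The choice of $\varepsilon$ ensures the conditions of Section 6.1.

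Theorem 8 gives $K_r(\mathcal M)>f(r)$ for $d\le r\le f_\infty$. A network with more than $f_\infty$ delays has more than $f_\infty$ nodes, so the same inequality holds for larger $r$.

For $j>r$ we have $T_j\le f(j-1)^{c_1}\le f(r)^{c_1}$. Both $r^*$ and $|J|$ are at most $f(r)+1$. Theorem 7 therefore gives $K_r^*(\mathcal M)=O(f(r)^{c_1+2})$. Q.E.D.

For a single drop the upper bound is linear.

**Corollary 1** Under Assumption H there is an $\varepsilon>0$ such that, for all large $d$ and every $r$ with $d<r\le2^{\varepsilon d}$, some minimal machine with $\lceil\log m\rceil=d$ has
$$K_r^*(\mathcal M)=O(r),\qquad K_{r-1}(\mathcal M)>m^{\varepsilon}.$$
□

**Proof:** Take $J=\{r\}$ and the generator from the preceding proof with $F=\lfloor2^{\varepsilon d}\rfloor$. Then $E_r=0$, and Theorems 7 and 8 apply. Q.E.D.

A much weaker assumption already shows that no polylogarithmic number of delays is always adequate.

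**Corollary 2** Suppose $\mathrm{PSPACE}\not\subseteq\mathrm{NP/poly}$, and fix positive integers $c$ and $C$. For infinitely many $d$, with $r=d^c+1$, some minimal machine with $\lceil\log m\rceil=d$ has $K_r^*(\mathcal M)=O(r)$ and $K_{r-1}(\mathcal M)>r^C$. □

**Proof:** Let $g$ be the language of true quantified Boolean formulas. It is in linear space and is $\mathrm{PSPACE}$-complete, so $N_g$ is not polynomially bounded.

Put $d=c_2n^2$, with the constant $c_2$ so large that the generators from Lemma 7 have at most $\lfloor d/5\rfloor$ work bits. Take $J=\{r\}$, $F=r^C$ and $s=F^7$. For infinitely many $n$ we have $n\le s\le2^n$ and $N_g(n)>s^a$. Now apply Theorems 7 and 8. Q.E.D.

## 7 Summary

Sparser encodings can lead to more efficient implementations. With unrestricted weights this holds unconditionally. The node complexity of a typical periodic machine falls from $\Theta(\sqrt{m/\log m})$ to $\Theta(m^{1/3})$ as delays are added, and for other machines a single delay gives a polynomial saving. For each fixed $\ell$, the $\ell$-th spare delay can give a superpolynomial saving exactly when $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.

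Under Assumption H, the tradeoffs that occur are, up to a fixed polynomial, precisely the admissible functions. The upper bounds in that result use simple networks and the lower bounds allow arbitrary ones. It therefore holds in each of the three settings considered by Horne and Hush.

Two questions remain. Theorem 5 shows that some hardness against deterministic circuits is necessary for Theorem 9, and we do not know whether exponential hardness of that kind is sufficient. We also do not know whether the exponent $\varepsilon$ in Corollary 1 can approach $1/2$ when $r=d+1$.

## Appendix A

We prove Lemma 7. The construction is the generator of (Nisan and Wigderson, 1994), applied to the encoding of (Sudan et al., 2001). Its use in small space and against nondeterministic circuits follows ideas in (Klivans and van Melkebeek, 2002), (Miltersen and Vinodchandran, 2005) and (Shaltiel and Umans, 2005).

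*The encoding.* Put $\sigma=\lceil\log s\rceil$, $h=\lceil n/\sigma\rceil$ and $q=2^{14\sigma}$. Let $\mathbb F$ be the field of order $q$, with elements written as bit strings in a linear basis. Let $A\subset\mathbb F$ consist of the strings supported on the first $\sigma$ bits, and identify $\{0,1\}^n$ with a subset of $A^h$.

Let $P$ be the polynomial of degree less than $2^\sigma$ in each variable that equals $g$ on this subset and zero elsewhere on $A^h$. Its total degree is at most $\Delta=2s^2$. Define
$$\hat g(p,e)=\langle P(p),e\rangle,\qquad p\in\mathbb F^h,\ e\in\mathbb F,$$
where the inner product is taken modulo two. This function has $n'=14(h+1)\sigma=O(n)$ input bits. Lagrange interpolation computes it in space $O(n)$.

*The list.* Let $\beta$ be least with $2^\beta\ge6n'/\sigma$. Regard the $\sigma$-bit strings, which include the indices $0\le i<W$, as an additive subgroup of the field of order $2^{\beta n'}$. For $\alpha$ in that field, read the product $\alpha i$ as $n'$ symbols of $\beta$ bits.

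Let $Y$ be a binary array with $n'$ rows and $2^\beta$ columns. The symbols of $\alpha i$ select one cell in each row, giving a word $Y^{(i)}\in\{0,1\}^{n'}$. For every $\alpha$ and $Y$, print
$$\hat g(Y^{(0)})\,\hat g(Y^{(1)})\cdots\hat g(Y^{(W-1)}).$$
This takes space $O(n'2^\beta)=O(n^2/\log s)$, including the exhaustive searches for irreducible polynomials that define the fields.

For a nonzero $\sigma$-bit string $i$ and random $\alpha$, the probability that $\alpha i$ has at least $\sigma$ zero symbols is at most $\binom{n'}{\sigma}2^{-\beta\sigma}\le2^{-\sigma}$. Hence there is an $\alpha$ for which any two different indices select fewer than $\sigma$ common cells. Fix this $\alpha$.

*The hybrid argument.* Suppose a nondeterministic circuit of size at most $s$ accepts every printed word and at most three quarters of all words. We shall deduce that $N_g(n)\le s^{O(1)}$.

Starting from a uniform word, replace its bits one at a time by the bits $\hat g(Y^{(i)})$, with $Y$ uniform. At some position $i$ the acceptance probability rises by at least $\eta=1/(4s)$. Fix the later bits, and the cells not selected by $i$, so as to preserve this gain.

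Each earlier bit now depends on fewer than $\sigma$ bits of $y=Y^{(i)}$, and so has a circuit of size $O(s)$. We obtain a nondeterministic circuit $B(y,b)$ of size $O(s^2)$ with
$$\mu_1-\mu_0\ge\eta,\qquad \mu_1=\mathbb E_y\,B(y,\hat g(y)),\quad\mu_0=\mathbb E_{y,b}\,B(y,b). \tag{A.1}$$
Write $\mu_1(p)$ and $\mu_0(p)$ for the same averages with the component $p$ of $y=(p,e)$ held fixed.

*One trial.* Choose $\tau\in\mathbb F\setminus\{0\}$ and $p_0,v_2\in\mathbb F^h$ independently and uniformly. Supply these, and $P(p_0)$, as advice. Given $x\in\{0,1\}^n$, form the curve
$$C(t)=x+tv_1+t^2v_2,$$
where $v_1$ is determined by $C(\tau)=p_0$. For fixed $x$, the pair $(v_1,v_2)$ is uniform and independent of $\tau$. The points $C(t)$, $t\ne0$, are therefore uniform and pairwise independent.

Call a univariate polynomial $\Phi$ of degree at most $2\Delta$ *plausible* if
$$\mathbb E_{t\ne0,\,e}\ B\big((C(t),e),\langle\Phi(t),e\rangle\big)\ge\mu_0+\tfrac34\eta .$$
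The trial accepts $x$ if some plausible $\Phi$ has $\Phi(\tau)=P(p_0)$ and $\Phi(0)=1$. A nondeterministic circuit of size $s^{O(1)}$ performs this test. It guesses $\Phi$ and a witness for $B$ at each $(t,e)$, and then counts the witnesses that succeed.

By Chebyshev's inequality, except with probability $8/((q-1)\eta^2)$, the averages of $\mu_0(C(t))$ and $\mu_1(C(t))$ over $t\neq0$ are within $\eta/4$ of $\mu_0$ and $\mu_1$. Fix a curve with this property. By (A.1), $P\circ C$ is plausible.

To bound the number $\Lambda$ of plausible polynomials, put
$$\psi(t,e)=\tfrac12\big[B((C(t),e),0)-B((C(t),e),1)\big],\qquad\chi_\Phi(t,e)=(-1)^{\langle\Phi(t),e\rangle}.$$
Every plausible $\Phi$ has $\mathbb E[\psi\chi_\Phi]\ge\eta/2$. For $\Phi\ne\Phi'$, the average $\mathbb E[\chi_\Phi\chi_{\Phi'}]$ is the fraction of nonzero $t$ at which they agree. This is at most $2\Delta/(q-1)\le\eta^2/2$. Since $|\psi|\le1/2$, the Cauchy–Schwarz inequality gives
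$$\frac{\Lambda\eta}{2}\le\frac12\sqrt{\Lambda+\frac{\Lambda^2\eta^2}{2}},\qquad\text{so}\qquad\Lambda\le\frac2{\eta^2}.$$

The plausible polynomials depend only on the curve, and $\tau$ is independent of the curve. So the probability that one other than $P\circ C$ agrees with $P\circ C$ at $\tau$ is at most $2\Delta\Lambda/(q-1)$. If none does, the trial accepts exactly when $g(x)=1$. Its error probability is therefore at most
$$\frac{8+4\Delta}{(q-1)\eta^2}\le\frac{160s^4}{q-1}<\frac14 .$$

*Repetition.* Take $O(n)$ independent trials. By Hoeffding's inequality and a union bound, some choice of advice makes a strict majority of them correct for every $x\in\{0,1\}^n$. Majority is monotone, so the combined test is again a nondeterministic circuit. It computes $g$ at length $n$ and has size at most $s^a$ for a constant $a$. Q.E.D.
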